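# A short proof of the single-level reformulation theorem for mixed integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guo reformulated a mixed integer bilevel program as a mixed integer program with complementarity constraints, assuming that the lower level has finitely many integer choices and is solvable and convex for each of them. They related the global minimizers of the two programs under a generalized Slater condition, and the local minimizers under Slater's condition and restricted inf-compactness. We give a short, self-contained proof. In the passage back to local bilevel minimizers, the lower-level data are continuous and local optimality is required for every value of the auxiliary variables; examples show that neither requirement can be dropped. One explicit perturbation of a Slater point replaces the stability theory of value functions and multipliers.

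**Keywords:** Mixed integer bilevel program; Complementarity constraints; Slater's constraint qualification; Restricted inf-compactness

## 1. Introduction

We study the mixed integer bilevel programming problem (MIBLPP)

$$
\min_{x,y,z}\ F(x,y,z)\quad\text{s.t.}\quad x\in X(y,z),\quad (y,z)\in S(x), \tag{1}
$$

in which $S(x)$ consists of the global minimizers of

$$
\min_{y,z}\ f(x,y,z)\quad\text{s.t.}\quad (y,z)\in\Xi(x), \tag{2}
$$

and

$$
\Xi(x):=\{(y,z)\in\mathbb R^{n_2}\times Z:\ g(x,y,z)\le0,\ h(x,y,z)=0\}.
$$

Here $Z=\{z^1,\dots,z^N\}$ is a finite set of integer vectors, $F$ and $f$ are real-valued, and $g$ and $h$ take values in $\mathbb R^p$ and $\mathbb R^q$. Integrality restrictions on $x$ are included in the sets $X(y,z)\subset\mathbb R^{n_1}$. No property of $F$ or $X$ will be used.

For a convex lower level without integer variables, Dempe and Dutta [3] compared (1) with the problem obtained from the lower-level Karush–Kuhn–Tucker (KKT) conditions. Integer variables can be handled by writing one KKT system for each element of $Z$. This was done for linear problems by Zeng and An [8]; see also [7]. Li and Guo [4] treated nonlinear problems that are convex in $y$, obtaining a mixed integer mathematical program with complementarity constraints (MIMPCC). Assuming that (2) is solvable for each fixed $z$, they showed that global minimizers correspond under the generalized Slater condition, and that local minimizers correspond under Slater's condition and restricted inf-compactness.

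The substantial step is to pass from local minimizers of the MIMPCC to those of the MIBLPP. One must attach KKT points to a convergent sequence of bilevel feasible points and extract a convergent subsequence. This scheme appears in [3], and Benko and Mehlitz [1, Section 4.1] give an abstract version in which the existence of the subsequence is a hypothesis, called inner semicompactness. We keep the scheme and simplify the verification of that hypothesis.

The usual verification draws on three separate stability facts:

- the optimal value is upper semicontinuous, so that restricted inf-compactness applies at nearby parameters;
- the constraint qualification persists, so that multipliers exist there;
- these multipliers stay bounded.

The first is obtained in [4, Proposition 1] by passing to the Mangasarian–Fromovitz constraint qualification (MFCQ) and citing a sensitivity theorem for nonlinear programs. The other two are standard consequences of MFCQ; see [6]. We read all three off the single formula (5) below. Bounding multipliers by evaluating the Lagrangian at a Slater point is a classical idea (see, e.g., [5]), as is restoring linear equations with a right inverse. Our observation is that, if the Slater point is chosen nearly optimal, one family of corrected points does all three jobs. Apart from elementary facts about convexity and compactness, the whole proof uses only the finite-dimensional separation theorem.

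The text of [4] available to us ends early in its Section 3. We have therefore formulated the MIMPCC and the two theorems from the description in its introduction, with its definitions and its Assumption 1. Our comparison with its proof refers to the tools prepared in its Section 2. Examples 1–3 justify the quantifiers and the continuity hypothesis that we make explicit.

Section 2 deals with a single parametric convex program and contains the key estimate. Section 3 derives the global and local theorems, and Section 4 closes the paper.

*Notation:* We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, and $a\perp b$ for $a^Tb=0$. Vector inequalities and convexity of vector functions are componentwise. The transposed Jacobian in $y$ is denoted by $\nabla_y$.

## 2. Preliminaries and auxiliary results

In this section the integer variable is fixed and omitted. Consider

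$$
P(x):\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad h(x,y)=0,
$$

where $f(x,\cdot)$ and $g(x,\cdot)$ are convex and differentiable and $h(x,\cdot)$ is affine. Let $V(x)$ be the infimum of $P(x)$, and let $A(x):=\nabla_yh(x,y)$, which does not depend on $y$.

**Definition 1** ([4]). The *generalized Slater's constraint qualification* (GSCQ) holds for $P(x)$ if some $y$, called a Slater point, satisfies $g(x,y)<0$ and $h(x,y)=0$. *Slater's constraint qualification* (SCQ) holds if, in addition, $A(x)$ has full column rank.

**Definition 2** ([2, Hypothesis 6.5.1], [4]). *Restricted inf-compactness* holds for $P$ at $\bar x$ if $V(\bar x)$ is finite and there are a compact set $\Omega$ and a number $\epsilon_0>0$ with the following property: $P(x)$ has a solution in $\Omega$ whenever $\|x-\bar x\|<\epsilon_0$ and $V(x)<V(\bar x)+\epsilon_0$.

Put $L(x,y,\lambda,\mu):=f(x,y)+\lambda^Tg(x,y)+\mu^Th(x,y)$. Let $K(x)$ be the set of KKT triples $(y,\lambda,\mu)$ of $P(x)$, that is, the solutions of

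$$
\nabla_yL(x,y,\lambda,\mu)=0,\qquad 0\le\lambda\perp-g(x,y)\ge0,\qquad h(x,y)=0. \tag{3}
$$

The next proposition is the textbook KKT theorem for convex programs, which is taken as known in [4]. We include its standard proof for completeness.

**Proposition 1.**

(i) *A triple $(y,\lambda,\mu)$ belongs to $K(x)$ if and only if $y$ is feasible for $P(x)$, $\lambda\ge0$, and*

$$
f(x,y)\le L(x,u,\lambda,\mu)\qquad\text{for all }u\in\mathbb R^{n_2}. \tag{4}
$$

*In that case $y$ solves $P(x)$.*

(ii) *If $y$ solves $P(x)$ and GSCQ holds for $P(x)$, then $(y,\lambda,\mu)\in K(x)$ for some $(\lambda,\mu)$.*

**Proof.** We suppress $x$.

(i) Under (3), the point $y$ minimizes the convex function $L(\cdot,\lambda,\mu)$, with value $f(y)$. This gives (4). Conversely, $u=y$ in (4) forces $\lambda^Tg(y)=0$. Then (4) says that $y$ minimizes $L(\cdot,\lambda,\mu)$, so the gradient vanishes there. Finally, (4) gives $f(y)\le f(u)$ for every feasible $u$.

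(ii) The range $H$ of the affine map $h$ contains $h(y)=0$, so it is a linear subspace. By optimality of $y$, the convex set

$$
\{(r,s,v):\ r>f(u)-f(y),\ s\ge g(u),\ v=h(u)\text{ for some }u\}
$$

misses the origin. Separate it from the origin within $\mathbb R\times\mathbb R^p\times H$. Since $r$ and $s$ can be increased freely, we get a nonzero $(\alpha,\lambda,\mu)$ with $\alpha\ge0$, $\lambda\ge0$, $\mu\in H$ and

$$
\alpha\,(f(u)-f(y))+\lambda^Tg(u)+\mu^Th(u)\ge0\qquad\text{for all }u.
$$

If $\alpha=0$, a Slater point gives $\lambda=0$, and then a point with $h(u)=-\mu$ gives $\mu=0$. Hence $\alpha>0$, and division by $\alpha$ yields (4). □

The following result is the only stability statement we need.

**Proposition 2.** *Let $f,g,h$ be continuous. Suppose that SCQ holds for $P(\bar x)$ and that restricted inf-compactness holds at $\bar x$. Then there is a compact set that meets $K(x)$ for every $x$ in a neighborhood of $\bar x$.*

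**Proof.** Take $\Omega$ and $\epsilon_0$ from Definition 2, and put $c:=V(\bar x)+\epsilon_0$. Choose a feasible point of $P(\bar x)$ with value below $c$ and move it slightly toward a Slater point. By convexity, the result is a Slater point $\hat y$ with $f(\bar x,\hat y)<c$. Define

$$
u(x,v):=\hat y+A(x)\big(A(x)^TA(x)\big)^{-1}\big(v-h(x,\hat y)\big),\qquad v\in\mathbb R^q, \tag{5}
$$

with $u:=\hat y$ if $q=0$.

The entries $h_j(x,e_i)-h_j(x,0)$ of $A(x)$, where $e_i$ is the $i$th unit vector, are continuous, and $A(\bar x)$ has full column rank. Thus $u$ is defined and continuous near $(\bar x,0)$. Moreover, $u(\bar x,0)=\hat y$ and $h(x,u(x,v))=v$. By continuity there is $\delta\in(0,\epsilon_0)$ such that

$$
f(x,u(x,v))<c,\qquad g_i(x,u(x,v))\le-\delta\ \ (1\le i\le p),\qquad h(x,u(x,v))=v \tag{6}
$$

whenever $\|x-\bar x\|\le\delta$ and $\|v\|_\infty\le\delta$. Fix such an $x$.

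First take $v=0$. Then (6) shows that $V(x)<c$ and that GSCQ holds for $P(x)$. Hence $P(x)$ has a solution $y\in\Omega$, and Proposition 1(ii) gives $(y,\lambda,\mu)\in K(x)$.

Next take $v_j=-\delta\operatorname{sign}\mu_j$ for each $j$, and insert $u(x,v)$ into (4). By (6),

$$
\delta\big(\|\lambda\|_1+\|\mu\|_1\big)\le c-f(x,y). \tag{7}
$$

The right-hand side is bounded on the compact set $\{x:\|x-\bar x\|\le\delta\}\times\Omega$. So $(y,\lambda,\mu)$ lies in a closed ball that does not depend on $x$. □

## 3. Single-level reformulation

We return to (1), under the standing assumption of [4].

**Assumption 1.** For all $x\in\mathbb R^{n_1}$ and $z\in Z$, the functions $f(x,\cdot,z)$ and $g(x,\cdot,z)$ are convex and continuously differentiable, and $h(x,\cdot,z)$ is affine.

Let $P_j(x)$ be problem (2) with $z$ fixed at $z^j$. It has the form considered in Section 2, and we write $L_j$ and $K_j(x)$ for its Lagrangian and its set of KKT triples. With $\xi=(x,y,z)$ and $w=(y^j,\lambda^j,\mu^j)_{j=1}^N$, the MIMPCC is

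$$
\begin{array}{lll}
\min\limits_{\xi,w}&F(x,y,z)&\\
\text{s.t.}&x\in X(y,z),\quad (y,z)\in\Xi(x),&\\
&f(x,y,z)\le f(x,y^j,z^j),&j=1,\dots,N,\\
&\nabla_yL_j(x,y^j,\lambda^j,\mu^j)=0,\quad h(x,y^j,z^j)=0,&j=1,\dots,N,\\
&0\le\lambda^j\perp-g(x,y^j,z^j)\ge0,&j=1,\dots,N.
\end{array} \tag{8}
$$

The last two lines say that $w$ belongs to

$$
\mathcal K(x):=K_1(x)\times\dots\times K_N(x).
$$

Call $x$ *regular* if each $P_j(x)$ is solvable and satisfies GSCQ. By Proposition 1(ii), $\mathcal K(x)\neq\emptyset$ at every regular $x$. Let $\mathcal F$ be the feasible set of (1).

**Proposition 3.** *A pair $(\xi,w)$ is feasible for (8) if and only if $\xi\in\mathcal F$ and $w\in\mathcal K(x)$.*

**Proof.** Both conditions include $w\in\mathcal K(x)$, so assume this. By Proposition 1(i), each $y^j$ solves $P_j(x)$, and hence $\min_jf(x,y^j,z^j)$ is the optimal value of (2). The first two lines of constraints in (8) therefore say exactly that $x\in X(y,z)$ and $(y,z)\in S(x)$. □

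We begin with global minimizers. Throughout, $\bar\xi=(\bar x,\bar y,\bar z)$.

**Theorem 1.** *Let Assumption 1 hold.*

(i) *If $\bar\xi$ is a global minimizer of (1), then $(\bar\xi,\bar w)$ is a global minimizer of (8) for every $\bar w\in\mathcal K(\bar x)$. Such $\bar w$ exist if $\bar x$ is regular.*

(ii) *Suppose that $x$ is regular for every $(x,y,z)\in\mathcal F$. If $(\bar\xi,\bar w)$ is a global minimizer of (8), then $\bar\xi$ is a global minimizer of (1).*

**Proof.** By Proposition 3, the projection $(\xi,w)\mapsto\xi$ maps the feasible set of (8) into $\mathcal F$, and its fiber over $\xi\in\mathcal F$ is $\{\xi\}\times\mathcal K(x)$. It preserves the objective value, which gives (i). Under the hypothesis of (ii) every fiber is nonempty, so the projection is onto $\mathcal F$, which gives (ii). □

We now turn to local minimizers.

**Theorem 2.** *Let Assumption 1 hold.*

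(i) *If $\bar\xi$ is a local minimizer of (1), then $(\bar\xi,\bar w)$ is a local minimizer of (8) for every $\bar w\in\mathcal K(\bar x)$. Such $\bar w$ exist if $\bar x$ is regular.*

(ii) *Let $f,g,h$ be continuous in $(x,y)$ for each $z\in Z$. Suppose that, for every $j$, SCQ holds for $P_j(\bar x)$ and restricted inf-compactness holds for $P_j$ at $\bar x$. If $(\bar\xi,\bar w)$ is a local minimizer of (8) for every $\bar w\in\mathcal K(\bar x)$, then $\bar\xi$ is a local minimizer of (1).*

**Proof.** (i) By Proposition 3, $(\bar\xi,\bar w)$ is feasible, and every feasible pair $(\xi,w)$ close to it has $\xi\in\mathcal F$ close to $\bar\xi$. Thus $F(\xi)\ge F(\bar\xi)$.

(ii) Apply Proposition 2 to each $P_j$, and let $B$ be the product of the $N$ compact sets obtained. Then $\mathcal K(x)\cap B\ne\emptyset$ for all $x$ near $\bar x$. In particular $\mathcal K(\bar x)\neq\emptyset$, so the hypothesis and Proposition 3 give $\bar\xi\in\mathcal F$.

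Suppose that there are points $\xi^k=(x^k,y_k,z_k)\in\mathcal F$ with $\xi^k\to\bar\xi$ and $F(\xi^k)<F(\bar\xi)$. For large $k$ choose $w^k\in\mathcal K(x^k)\cap B$, and pass to a subsequence with $w^k\to\bar w$. For each fixed $u$, the conditions in Proposition 1(i) pass to the limit by continuity of $f,g,h$. Hence $\bar w\in\mathcal K(\bar x)$.

The pairs $(\xi^k,w^k)$ are feasible for (8), converge to $(\bar\xi,\bar w)$, and have smaller objective values. This contradicts the local optimality of $(\bar\xi,\bar w)$. □

**Remark 1.** In Theorem 2(ii), SCQ is assumed only at $\bar x$, solvability at nearby parameters is derived, and no derivative in $x$ is needed. Restricted inf-compactness can also be omitted for the index $j$ with $z^j=\bar z$. Indeed, $z_k=\bar z$ for large $k$, so the bounded sequence $y_k$ already consists of solutions of $P_j(x^k)$. With any $c>f(\bar\xi)$, the argument for (6) and (7) supplies bounded multipliers for them. For $N=1$ this recovers the local result of [3].

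The proofs are now complete. The examples below serve only to explain the form of the statements. In all of them $x$ and $y$ are scalars and $F=x$. The first is in the spirit of those in [3].

**Example 1** (regularity at $\bar x$ alone is not enough in Theorem 1(ii)). Let $X\equiv\{0,1\}$, $Z=\{0\}$, $f=y$ and $g=y^2-x$. Then $\mathcal K(0)=\emptyset$, so (8) attains its minimum at the regular point $\bar x=1$. Problem (1) attains its minimum only at $x=0$.

In the next two examples $X\equiv\mathbb R$ and $\bar x=0$. In each case $\bar\xi$ is a limit of points of $\mathcal F$ with $x<0$, so it is not a local minimizer of (1).

**Example 2** (all multipliers and all solutions matter in Theorem 2(ii)). Let $Z=\{0\}$. Continuity, SCQ and restricted inf-compactness hold in both of the following cases.

(a) Let $f=y$, $g=(x-y,\,-x-y)$ and $\bar\xi=(0,0,0)$. Take $\bar w$ with $y^1=0$ and $\lambda^1=(1,0)$. Since $x<0$ forces $\lambda^1=(0,1)$, the pair $(\bar\xi,\bar w)$ is a local minimizer of (8).

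(b) Let $f=xy$, $g=y^2-1$ and $\bar\xi=(0,1,0)$. Take $\bar w$ with $y^1=0$ and its unique multiplier $\lambda^1=0$. Since $x<0$ forces $y^1=1$, the pair $(\bar\xi,\bar w)$ is again a local minimizer of (8).

**Example 3** (the other hypotheses of Theorem 2(ii)). Let $Z=\{0,1\}$ and $\bar\xi=(0,0,0)$. In each case $(x,0,0)\in\mathcal F$ for all $x$, and we examine the subproblem with $z=1$.

(a) Let $f=(1-z)y^2+z(xy-1)^2$, with no constraints. For $x\neq0$ the unique solution is $1/x$. Only restricted inf-compactness fails.

(b) Let $f=(y-z)^2$ and $h=xy$. For $x\ne0$ the unique multiplier is $2/x$. GSCQ holds, and only the rank condition in SCQ fails.

(c) Let $f=(y-z\,d(x))^2$, with no constraints, where $d(0)=0$ and $d(x)=1$ otherwise. The unique solution is $d(x)$. Only continuity in $x$ fails.

In all three cases, for any $\bar w\in\mathcal K(0)$, every feasible point of (8) close enough to $(\bar\xi,\bar w)$ has $x=0$. So all these pairs are local minimizers of (8), although $\bar\xi$ is not a local minimizer of (1). Case (c) shows that continuity in the parameter, which is implicit in [4, Proposition 1], cannot be omitted.

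## 4. Conclusions

For lower-level problems with finitely many integer choices that are convex in the continuous variables, we have reproved the Li–Guo correspondence in the form of Theorems 1 and 2. The global part follows from the description of the feasible set in Proposition 3. The local part needs, in addition, the point (5) at two values of $v$: one produces a KKT triple at each nearby parameter, and the other bounds its multipliers.
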